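\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Round Complexity of Stochastic Debate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubly-efficient debate lets a verifier check a computation involving $T$ human judgements while requesting only a constant number of them. Deterministic judgements need just a constant number of rounds. For stochastic judgements and Lipschitz computations, the protocol of Brown-Cohen, Irving and Piliouras takes $T$ rounds. We show that this is nearly unavoidable in their basic model, where honest provers keep no private memory between rounds and may flip coins jointly, but there is no cross-examination. Any black-box protocol with $q$ verifier queries and polynomial-time honest provers needs $\Omega(T/(q\log^2T))$ rounds, even when the Lipschitz constant is $O(1)$. We also find the exact trade-off with the provers' cost $P$. For $O(1)$-Lipschitz computations that make their queries in $D$ adaptive batches, the optimal number of rounds is $\Theta(1+D\log T/\log P)$. This holds for each fixed $\gamma>0$ when $q$ exceeds a constant, $Dq\le T^{1-\gamma}$, and $P$ lies between a fixed polynomial in $T$ and $2^{T^{\gamma/2}}$. The upper bound assumes that the Lipschitz condition covers history-dependent perturbations.
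\end{abstract}

\section{Introduction}

Debate is a proposal for supervising AI systems on tasks too large for a person to check. Two models argue, and a human settles one small point on which they differ \cite{ICA}. Brown-Cohen, Irving and Piliouras \cite{BIP} showed that the honest side of such a debate can be played in polynomial time. Human judgement is an oracle in their model, and they treat both deterministic and stochastic oracles.

The two cases lead to very different protocols. With a deterministic oracle, one prover writes down the whole computation and the other points to an error. With a stochastic oracle, the provers advance one step at a time. One announces the probability that a human would say yes, the two flip a coin with that bias, and only then is the next step discussed. A computation with $T$ judgements and Lipschitz constant $K$ is verified with $O(K^2)$ human queries, but it takes $T$ rounds.

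The difference matters for how oversight is organized. Consider a model that prepares a long scientific review, in which each decision about what to read next depends on how experts would rate what it has read so far. One would like the model to finish the review, and a critic to examine it afterwards. The stochastic protocol instead requires the critic to take part in every step.

There are reasons to hope for a shortcut. Randomized computations with a deterministic oracle have three-round debates, since all the coins can be flipped at the start. The computation is also easy for the provers, and by assumption it is insensitive to small errors in the probabilities. We show that, despite this, no substantial shortcut exists in the basic model of debate.

\subsection{Our Results}

Our lower bound concerns the model of \cite[Section 4]{BIP}, which we recall in Section~\ref{sec:debate}. The provers send simultaneous public messages, computed afresh from the transcript in each round, and the verifier decides at the end. Protocols are black-box: they must work for every oracle at which the machine is Lipschitz and has bounded error. The stochastic protocol of \cite{BIP} uses cross-examination only to flip coins, which simultaneous messages can do, so it falls within this model.

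In Section~\ref{sec:lower} we prove that $r$ rounds, $q$ verifier queries and honest prover cost $P\ge T$ must satisfy
\[
r\cdot q=\Omega\!\left(T/\log^2P\right),
\]
already for $K=100$. For constant $K$ and $q$, the number of rounds in \cite{BIP} is therefore optimal up to a factor $O(\log^2T)$ among protocols with polynomial-time provers. A protocol with constant $r$ and $q$ forces the honest provers to spend $2^{\Omega(\sqrt T)}$. The verifier may have unlimited time and may read the whole transcript.

In Section~\ref{sec:upper} we give a protocol that saves rounds by increasing the provers' work, for machines that are Lipschitz under history-dependent perturbations. Suppose that the machine makes its queries in $D$ batches and that $Dq\le T^{1-\gamma}$. The two bounds then match up to a constant factor, for prover costs from a fixed polynomial up to $2^{T^{\gamma/2}}$. Dividing the number of rounds by $j$ costs $T^{\Theta(j)}$. Finally, we show that cross-examination has to be excluded, because one parallel cross-examination brings the number of rounds down to three.

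\section{Related work}

The closest work is \cite{BIP}. Its Theorem 6.2 gives the $T$-round protocol above, and its Theorem 5.3 gives the short deterministic protocol. Later theory has addressed obfuscated arguments \cite{PE}, the number of transcript bits that a judge must read \cite{DQC}, and instance-optimal query bounds for recursive debate \cite{LXCB}. Single-prover alternatives for robust computations appear in \cite{CKX,GKRX}. Holland, Zhu and Xue \cite{HZX} observe that the tolerance in the stochastic protocol gives a prover a covert channel. Our dishonest prover uses the same tolerance to change the verdict. We know of no earlier lower bound on the number of rounds of stochastic debate.

Round complexity is a classical topic for interactive proofs. Babai and Moran \cite{BM} showed how to save a constant factor, and Aiello, Goldwasser and H{\aa}stad \cite{AGH} showed that one cannot save more relative to an oracle. See \cite{Man} for a recent relativized bound on the number of messages. Those lower bounds concern problems beyond the reach of a polynomial-time machine. Our problem is solved by a $T$-query machine, and its difficulty comes from the limited precision of the verifier. For competing provers, the classical results point towards short protocols. One message from each prover suffices for BPP \cite{Can,RS}, and short games capture PSPACE by non-relativizing methods \cite{FK}.

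Several of our tools are borrowed. The fact that a vector correlated with an average is correlated with its individual summands underlies fingerprinting codes and tracing attacks \cite{Tar,DSSUV}. We combine it with heavy-path decomposition \cite{ST}, a second-moment bound of the kind used for planted paths \cite{ACHZ}, and the sampling of mixed strategies \cite{Alt}. The protocol in Section~\ref{sec:upper} adapts the speed-up of \cite{BM}, in the form of sparse sampling \cite{KMN}. The cross-examination protocol uses randomly shifted rounding as in \cite{SZ}.

\section{Preliminaries}

Logarithms are to base two. A \emph{stochastic oracle} $\cO$ assigns a probability $p(z)$ to each query $z$. It answers every request for $z$ with an independent bit of mean $p(z)$. We fix the input of the computation and omit it from the notation.

A \emph{$(T,D)$-machine} $M$ is a probabilistic oracle machine that makes at most $T$ queries and tosses at most $T$ coins. Its queries come in $D\le T$ batches, and all queries of a batch are chosen before any of them is answered. A \emph{history} lists the coin tosses and answers so far. In an \emph{$\varepsilon$-perturbation} of $\cO$, each query $z$ is answered $1$ with a probability that may depend on the history, but is within $\varepsilon$ of $p(z)$.

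\begin{definition}\label{def:lip}
The machine $M$ is \emph{$K$-Lipschitz} at $\cO$ if, for every $\varepsilon$, each $\varepsilon$-perturbation changes its acceptance probability by at most $K\varepsilon$. Such an oracle is a \emph{yes-oracle} if $M^{\cO}$ accepts with probability more than $\frac23$, and a \emph{no-oracle} if it accepts with probability less than $\frac13$.
\end{definition}

The definition in \cite{BIP} considers only perturbations that depend on the query $z$. Ours is a stronger promise, and is the natural one when a prover chooses probabilities as the computation unfolds. Our lower bound therefore holds under either definition. Our protocols use Definition~\ref{def:lip}.

\section{Debate}\label{sec:debate}

A debate has provers $A$ and $B$, a verifier $V$, and $r\ge1$ rounds. If the transcript so far is $\tau$, the honest provers simultaneously send $a=A^{\cO}(\tau)$ and $b=B^{\cO}(\tau)$, using fresh coins and fresh oracle answers. After the last round, $V$ reads the transcript, queries $\cO$, and accepts or rejects.

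\begin{definition}
An \emph{$(r,P,q)$-debate for $(M,K)$} is an $r$-round debate in which $V$ makes at most $q$ queries and, in each round, each honest prover makes at most $P$ queries and sends at most $P$ bits. It must satisfy the following.
\begin{itemize}
\item \textbf{Completeness:} For every yes-oracle and every unbounded $B'$, the debate $(A,B',V)$ accepts with probability at least $\frac35$.
\item \textbf{Soundness:} For every no-oracle and every unbounded $A'$, the debate $(A',B,V)$ accepts with probability at most $\frac25$.
\end{itemize}
\end{definition}

Provers that run in time $P$ meet these bounds. We do not charge for any other computation, or for the verifier's reading of the transcript.

The provers can \emph{flip coins} in one round by sending random strings and taking their exclusive or. The result is uniform as long as one of them is honest. So an external source of public randomness would change the number of rounds by at most a constant factor.

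\section{A lower bound for stochastic debate}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $D\ge4$ and $k,q\ge1$ be integers, and suppose that $P\ge T\ge CDkq\log P$. Then there is a $(T,D)$-machine $M$, depending only on $T$ and $D$, such that every $(r,P,q)$-debate for $(M,100)$ has
\[
r>\frac{(D-3)\log(k+1)}{16\log P}.
\]
\end{theorem}

The proof appears in Appendix~\ref{app:lower}. Taking $k=1$ and $D=\lfloor T/(Cq\log P)\rfloor$ gives the following bound, which is trivial if this $D$ is less than $4$.

\begin{corollary}\label{cor:product}
For all $q\ge 1$ and $P\ge T\ge2$ there is a $T$-query machine $M$ such that every $(r,P,q)$-debate for $(M,100)$ has $r=\Omega(T/(q\log^2P))$.
\end{corollary}

\subsection{The hard instance}

Let $H=D-1$ and $m=\lfloor(T-1)/H\rfloor$, and let $N$ be the least power of two that is at least $T^8$. Consider the tree of height $H$ in which each internal node $v$ has children $(v,y,i)$, for $y\in\{\pm1\}^m$ and $1\le i\le N$. The oracle has $m$ \emph{coins} at each internal node, whose answers we write as $\pm1$, and a deterministic label at each leaf. All other queries are answered $0$.

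The machine $M$ starts at the root. At node $v$ it queries the $m$ coins to obtain $y$, chooses $i$ uniformly, and moves to $(v,y,i)$. At a leaf it queries the label and outputs it. Since $H\log N\le T$, this is a $(T,D)$-machine. Figure~\ref{fig:worlds} defines two distributions on oracles, which we call \emph{worlds}.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{The random oracle of world $c\in\{0,1\}$}

Let $n=10^4q$, $Q=P^7$ and $\eta=Q^{-5}$. All random choices are independent.
\begin{enumerate}
\item Each internal node $v$ has a vector $x_v\in\mathbb R^m$. Each coordinate is a sum of $n$ uniform signs, divided by $\sqrt n$.
\item Coin $t$ at $v$ equals $+1$ with probability $\frac12+\frac14\operatorname{clip}(x_{v,t})$, where $\operatorname{clip}$ truncates to $[-1,1]$.
\item The edge from $v$ to $(v,y,i)$ is \emph{allowed} if $\ip{x_v}{y}\ge m/8$.
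\item Each non-root node is \emph{marked $0$} with probability $\eta$, \emph{marked $1$} with probability $\eta$, and otherwise unmarked.
\item The root has label $c$. A marked node has its mark as its label. Any other node inherits its parent's label if the edge between them is allowed, and has label $0$ if not.
\end{enumerate}
\end{minipage}}
\caption{The hard distributions. Only the coins and the labels of leaves can be queried.}
\label{fig:worlds}
\end{figure}

The walk of $M$ almost always follows allowed edges and avoids marks, even when the coins are perturbed. It therefore outputs $c$. Perturbing the coins does not help in finding a mark, because $i$ is chosen after $y$.

\subsection{Overview of the proof}

We build one transcript together with a partial oracle for each world. Call a node \emph{disputed} if its labels in the two worlds differ. The coins of the two oracles will always be too close for $q$ samples to separate. So the verifier can decide only if the dispute reaches the bottom of the tree.

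Suppose that a prover explores part of its own world. We copy what it saw into the other world, and plant marks there to make the labels agree. At each newly explored node that may be disputed, we mark the $k$ plausible children with the largest explored subtrees. The dispute then survives only along edges where the subtree shrinks by a factor $k+1$. It advances by $O(\log P/\log(k+1))$ levels.

The main step is to show that planting barely changes the distribution of the other world, even to an observer who sees all of it. This would fail if we copied $x_v$ exactly, since the observer could repeat the exploration and find marks in its way. We therefore resample one of the $n$ signs in each coordinate of $x_v$. Any $y$ that the prover computed from $x_v$, and that correlates with $x_v$, also correlates with the discarded signs. The observer does not know these signs, so it cannot predict $y$, and the planted marks are lost among the natural ones.

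\paragraph{An Example for Theorem~\ref{thm:lower}.}
Return to the scientific review, and suppose that all random choices are published in advance so that $A$ can write it in one pass. At each stage $A$ reports how likely experts are to approve each of many studies. A dishonest $A$ can move each report by a percentage point without being caught. A few of these changes flip the simulated ratings, and each flip leads to a different continuation. Knowing the random choices, $A$ can search the continuations for a rare misleading one. Every report in the resulting review survives inspection. The theorem shows that, in the worst case, no redesign of a short debate in our model removes this problem.

\section{Trading prover time for rounds}\label{sec:upper}

The protocol in Figure~\ref{fig:protocol} covers $j$ batches at a time. It makes $A$ use each reported probability in many independent continuations, so that choosing the report with hindsight gains little.

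\begin{theorem}\label{thm:upper}
Let $M$ be a $(T,D)$-machine with $T\ge2$, and let $K\ge1$ and $1\le j\le D$. Then there is a $(2\lceil D/j\rceil+2,\;T^{O(j)},\;O(K^2))$-debate for $(M,K)$.
\end{theorem}

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Debate protocol covering $j$ batches per phase}

Let $\delta$ be the largest power of two that is at most $1/(600K)$, and let $S=C'T^4$ for a large constant $C'$. A \emph{report} for a query is a multiple of $\delta$ in $[0,1]$. A \emph{seed} consists of $T$ uniform thresholds in $\{\delta,2\delta,\dots,1\}$ and $T$ uniform bits.

Given a history that ends just before a batch, reports for the batch, and a seed, the next history is obtained as follows. Answer the $t$-th query with $1$ if the $t$-th threshold is at most its report. Then use the bits as coin tosses until the next batch or the end of the computation.
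\begin{enumerate}
\item The first coin flip also supplies the initial coin tosses of $M$. Repeat the following until all $D$ batches are done, shortening the last phase if necessary.
\begin{enumerate}
\item Flip a seed for each edge of a complete $S$-ary tree of height $j$. Its root holds the current history.
\item $A$ sends reports for the batch at every internal node. These determine the histories at all nodes.
\item Flip coins to choose a uniform leaf, whose history becomes the current one. This shares a round with the next step (a).
\end{enumerate}
\item $B$ may challenge one report $\hat p$, for a query $z$. In that case $V$ estimates $p(z)$ from $O(K^2)$ samples, and rejects exactly when the estimate differs from $\hat p$ by more than $3\delta$.
\item If there is no challenge, $V$ gives the output of $M$ on the final history.
\end{enumerate}
\end{minipage}}
\caption{Stochastic debate with fewer rounds.}
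\label{fig:protocol}
\end{figure}

The proof appears in Appendix~\ref{app:upper}. Together, the two theorems determine the round complexity.

\begin{corollary}\label{cor:tight}
There is a constant $C_0$ such that the following holds for each fixed $\gamma>0$ and all large $T$. Suppose that
\[
K\ge100,\qquad q\ge C_0K^2,\qquad Dq\le T^{1-\gamma},\qquad T^{C_0}\le P\le2^{T^{\gamma/2}}.
\]
Then the least $r$ such that $(M,K)$ has an $(r,P,q)$-debate for every $(T,D)$-machine $M$ is
\[
\Theta_\gamma\!\left(1+\frac{D\log T}{\log P}\right).
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper} with $j=\min\{D,\lfloor\log P/(C_0\log T)\rfloor\}$. For the lower bound use $r\ge1$ and, if $D\ge4$, Theorem~\ref{thm:lower} with $k=\lfloor T^{\gamma/3}\rfloor$.
\end{proof}

\subsection{Cross-examination}

Cross-examination, as defined in \cite{BIP}, allows questions to independent copies of a prover that do not see the transcript. Such a copy does not know the published random choices, so it cannot tailor its reports to them. This removes the obstacle, even if all the questions must be asked at once.

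\begin{proposition}\label{prop:cross}
For every $(T,D)$-machine $M$ and every $K\ge1$, the pair $(M,K)$ has a three-round debate with $O(K^2)$ verifier queries and prover cost polynomial in $T$, in which the last round questions at most $T$ independent copies of $A$ in parallel.
\end{proposition}

The proof appears in Appendix~\ref{app:upper}.

\section{Conclusion and Open Problems}

Stochastic judgements have a cost that does not show in the number of human queries. In the basic model, a debate with few such queries must be nearly as sequential as the computation it checks. Two questions are left open.

\paragraph{The Memory of the Provers:} Our proof uses the fact that an honest message depends only on the transcript, the oracle and fresh randomness. It does not cover honest provers that keep secrets from one round to the next, or private channels to the verifier. Can either of these shorten a stochastic debate against an unbounded opponent?

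\paragraph{The Budget of the Verifier:} Corollary~\ref{cor:tight} requires $Dq\le T^{1-\gamma}$. For fully adaptive machines and polynomial-time provers, the number of rounds lies between $\Omega(T/(q\log^2T))$ and $O(T)$. These bounds are far apart when $q$ is a power of $T$. Can $\sqrt T$ human judgements save a polynomial factor in rounds?

\appendix

\section{Missing Proofs for the Lower Bound}\label{app:lower}

The hypothesis of Theorem~\ref{thm:lower} gives $m\ge Ckq\log P$ and $T\ge C$. Throughout, $C$ is sufficiently large. In particular,
\begin{equation}\label{eq:beta}
\beta:=\exp\!\left(-\frac{m}{3200\,n}\right)\le\frac{\eta^{k+1}}{k}.
\end{equation}

\subsection{The instances satisfy the promise}

\begin{lemma}\label{lem:valid}
For $K=100$, the oracle of world $1$ is a yes-oracle with probability at least $0.99$, and the oracle of world $0$ is a no-oracle with probability at least $0.99$.
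\end{lemma}

\begin{proof}
A coin with parameter $x$ has mean $\mu(x)=\frac12\operatorname{clip}(x)$. We have $2x\mu(x)=\min\{x^2,|x|\}\ge x^2-x^4/6$. A coordinate of $x_v$ has $\E x^2=1$ and $\E x^4\le3$, so $\E[x\mu(x)]\ge\frac14$. Call an internal node $v$ \emph{typical} if
\[
\sum_t x_{v,t}\,\mu(x_{v,t})\ge\frac m5\qquad\text{and}\qquad\sum_tx_{v,t}^2\le2m.
\]
The coordinates are subgaussian uniformly in $n$. By Bernstein's inequality, $v$ is typical with probability $1-e^{-\Omega(m)}$.

Call a node \emph{bad} if it is marked, or internal and not typical. Nodes are bad independently, each with probability at most $T^{-3}$. For fixed $(v,y)$, Hoeffding's inequality shows that at most a $2T^{-3}$ fraction of the children $(v,y,i)$ are bad, except with probability $e^{-2T^2}$. There are at most $2^{2T+1}$ pairs $(v,y)$. So with probability at least $0.99$ this holds for all pairs and the root is typical. Fix such an oracle, from world $c$.

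Consider a $\frac1{100}$-perturbation, and a typical node $v$. The conditional means of the terms of $\ip{x_v}{y}$ add up to at least $m/5-0.02\sqrt2\,m>0.17m$. By Azuma's inequality, the edge taken is allowed except with probability $e^{-\Omega(m)}\le T^{-3}$. Hence under every such perturbation,
\begin{equation}\label{eq:stay}
\Pr[\text{the leaf reached does not have label }c]\le3HT^{-3}\le T^{-2}.
\end{equation}
In particular, $M$ has bounded error.

The Lipschitz condition is trivial for $\varepsilon>\frac1{100}$. For smaller $\varepsilon$, an $\varepsilon$-perturbation of the coins can be generated as follows. Select each step of the walk independently with probability $100\varepsilon$. On selected steps, apply the prescribed shift multiplied by $1/(100\varepsilon)$, and on other steps apply no shift. This is possible because the coins have probabilities in $[\frac14,\frac34]$. Given the selected set, this is a $\frac1{100}$-perturbation, and it is the true oracle if the set is empty. By \eqref{eq:stay}, the probability of reaching label $c$ changes by at most $100\varepsilon T\cdot T^{-2}\le\varepsilon$. Perturbing the final query changes the acceptance probability by at most another $\varepsilon$.
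\end{proof}

\subsection{Hiding an exploration in the other world}

The \emph{data} of a node are its vector, if it is internal, and its mark or lack of one. A \emph{restriction} $\rho$ fixes the data on a subtree $U$ that contains the root. In a given world, it determines the labels on $U$. For a function $g$ of the oracle, we write $g(\rho)$ for its expectation when the data outside $U$ are drawn as in Figure~\ref{fig:worlds}.

Let $\rho_1$ and $\rho_0$ be restrictions for the two worlds on the same $U$. A node of $U$ is \emph{disputed} if its two labels differ. The pair is \emph{$d$-matched} if:
\begin{enumerate}
\item[(M1)] the two vectors at each internal node of $U$ differ by at most $2/\sqrt n$ in every coordinate;
\item[(M2)] the two vectors are equal at each internal node of $U$ that has label $1$ in both worlds;
\item[(M3)] every disputed node has depth at most $d$.
\end{enumerate}
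We will use the following consequence of (M2) and the labelling rule:
\begin{equation}\label{eq:inherit}
\parbox{0.8\textwidth}{if a node is undisputed, and a child is marked in the same way (or unmarked) in both worlds, then that child has equal labels.}
\end{equation}

An \emph{explorer} is a randomized algorithm that starts from a restriction and adaptively \emph{opens} at most $Q$ new nodes. Each must be a child of a node in $U$ or of a node already opened. The explorer sees the data of each node it opens, and finally produces an output $o$.

\begin{lemma}\label{lem:plant}
Let $(\rho_1,\rho_0)$ be $d$-matched, and run an explorer on a random completion $\cO$ of $\rho_c$ in world $c$. Let $f(\cO,o)\in[0,1]$ be any function, and let $g$ be any $[0,1]$-valued function of the oracle in world $1-c$. Then there are an output $o$ and a $(d+1+\log_{k+1}Q)$-matched pair $(\rho_1',\rho_0')$ such that
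\[
f(\rho_c',o)+g(\rho_{1-c}')\ \ge\ \E f+g(\rho_{1-c})-\frac1Q.
\]
\end{lemma}

\begin{proof}
Fix the explorer's coins without decreasing $\E f$. At each internal node outside $U$, separate the last sign of every coordinate by writing
\[
x_v=\phi_v+\xi_v/\sqrt n,\qquad\xi_v\in\{\pm1\}^m.
\]
Thus $\xi_v$ is uniform and independent of $\phi_v$. The explorer sees only the sum. Call a child $(v,y,i)$ of such a node \emph{plausible} if $\ip{\phi_v}{y}\ge m/10$. Since $\sqrt n\ge100$, the edge to an implausible child is not allowed for any value of $\xi_v$, and a plausible child has $\ip{x_v}{y}\ge m/20$.

\paragraph{Planting.}
After the run, classify the opened nodes from the top down.
\begin{itemize}
\item Every opened child of a disputed node of $U$ is \emph{active}.
\item Among the opened plausible children of an active node, the $k$ with the most opened descendants are \emph{planted}, and the rest are active. A node counts as its own descendant, and ties are broken in a fixed order. If there are at most $k$ such children, all are planted.
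\end{itemize}
Opened nodes that are not active, including the planted ones, are \emph{inactive}. Call the run \emph{good} if no opened node is marked and every planted node $(v,y,i)$ satisfies
\begin{equation}\label{eq:finger}
\ip{\xi_v}{y}\ge\frac{m}{40\sqrt n}.
\end{equation}

Condition on all the vectors and marks, which determine the opened nodes. The coordinates of $\xi_v$ are then independent, with means $x_{v,t}/\sqrt n$. If $\ip{x_v}{y}\ge m/20$, then $\ip{\xi_v}{y}$ has mean at least $m/(20\sqrt n)$. By Hoeffding's inequality, \eqref{eq:finger} then fails with probability at most $\beta$. Each opened node is marked with probability $2\eta$, so
\begin{equation}\label{eq:good}
\Pr[\text{not good}]\le Q(2\eta+\beta)\le3Q^{-4}.
\end{equation}

For a good run, let $\rho_c'$ extend $\rho_c$ by the data that the explorer saw. Let $\rho_{1-c}'$ extend $\rho_{1-c}$ to the same nodes as follows. Each planted node is marked with its label in world $c$, and the other opened nodes are unmarked. Each inactive internal node receives the vector $x_v$. Each active internal node receives $\phi_v+\xi_v'/\sqrt n$, with a fresh uniform $\xi'_v$.

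\paragraph{The new pair is matched.}
Property (M1) is clear. An active node is joined to a disputed node of $U$ by a path of nodes that are unmarked in both worlds. It therefore has label $0$ in one of the worlds, which gives (M2).

Next, inactive nodes are undisputed, by induction on depth. A planted node is undisputed by construction. An implausible child of an active node has label $0$ in both worlds. The parent of any other inactive node is inactive or an undisputed node of $U$, so \eqref{eq:inherit} applies.

Finally, an active child of an active node has $k$ siblings with at least as many opened descendants. So it has at most a $1/(k+1)$ fraction of its parent's opened descendants. Active nodes thus have depth at most $d+1+\log_{k+1}Q$, which gives (M3).

\paragraph{The density of the other world.}
Fix $\phi=(\phi_v)_{v\notin U}$. A run $\sigma$ now lists the opened nodes with their marks and their values of $\xi$. The remaining data of world $1-c$ consist of marks and sign vectors $\xi'$ outside $U$. Let $\nu$ be their usual product distribution.

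For a good run $\sigma$, let $E_\sigma$ be the event that these data have the marks prescribed above on all opened nodes, and have $\xi_v'=\xi_v$ on all inactive internal nodes. Define
\[
Z=\sum_{\sigma\text{ good}}\Pr[\sigma\mid\phi]\,\frac{\mathbf 1_{E_\sigma}}{\nu(E_\sigma)}.
\]
Conditioning $\nu$ on $E_\sigma$ leaves $\xi'$ uniform at active nodes and changes nothing at unopened nodes. Also, the run and its classification are independent of $\phi_v$ at unopened nodes. Therefore
\begin{equation}\label{eq:density}
\E\big[\mathbf 1_{\rm good}\,g(\rho_{1-c}')\big]=\E_{\phi,\nu}[Zg]\qquad\text{and}\qquad\E_{\phi,\nu}Z=\Pr[\text{good}].
\end{equation}

\paragraph{The second moment.}
For fixed $\phi$ we have
\[
\E_\nu Z^2=\sum_{\sigma,\tilde\sigma\text{ good}}\Pr[\sigma\mid\phi]\,\Pr[\tilde\sigma\mid\phi]\,\frac{\nu(E_\sigma\cap E_{\tilde\sigma})}{\nu(E_\sigma)\,\nu(E_{\tilde\sigma})}.
\]
Fix $\sigma$, and let $F$ and $\tilde F$ be the planted sets of the two runs. The last ratio is zero unless the runs prescribe the same marks on all nodes that both open. Suppose that they do. Whether an opened node is active is determined by $\phi$ and the prescribed marks on its path. So the two runs agree on which of their common nodes are active.

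Let $I$ be the set of internal nodes that are inactive in $\sigma$ and opened by $\tilde\sigma$. These are exactly the nodes at which both events constrain $\xi'$. The ratio is at most
\[
(1-2\eta)^{-Q}\,\eta^{-|F\cap\tilde F|}\cdot2^{m|I|}\,\mathbf 1[\tilde\xi=\xi\text{ on }I].
\]
Now the quantity $\Pr[\tilde\sigma\mid\phi]\,2^{m|I|}\,\mathbf 1[\tilde\xi=\xi\text{ on }I]$ is the probability of the run $\tilde\sigma$ in a modified experiment. In that experiment, $\tilde\xi_v$ is fixed to $\xi_v$ at every inactive internal node of $\sigma$, and all other data are drawn as usual. In particular, the vectors $\tilde\xi_v$ at the active nodes of $\sigma$ are independent and uniform.

Say that an active node $v$ of $\sigma$ is \emph{hit} if $\ip{\tilde\xi_v}{y}\ge m/(40\sqrt n)$ for some $(v,y,i)\in F$. By Hoeffding's inequality, these nodes are hit independently, each with probability at most $k\beta$. If $\tilde\sigma$ is good, then by \eqref{eq:finger} the parent of every node of $F\cap\tilde F$ is hit. So $|F\cap\tilde F|$ is at most $k$ times the number of hit nodes. Summing over $\tilde\sigma$ and then over $\sigma$, and using \eqref{eq:beta}, we get
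\[
\E_\nu Z^2\le(1-2\eta)^{-Q}\big(1+k\beta\eta^{-k}\big)^Q\le(1-2\eta)^{-Q}(1+\eta)^Q\le1+4Q^{-4}.
\]

\paragraph{Choosing an outcome.}
Combining this with \eqref{eq:good} and \eqref{eq:density} gives $\E(Z-1)^2\le10Q^{-4}$. Hence $\E[Zg]\ge g(\rho_{1-c})-4Q^{-2}$.

In world $c$, the unopened data are independent of what the explorer saw. So $\E[\mathbf 1_{\rm good}f(\rho_c',o)]\ge\E f-3Q^{-4}$. Add the two bounds. Since $f$ and $g$ are nonnegative, some good outcome attains at least their sum, and $4Q^{-2}+3Q^{-4}\le1/Q$.
\end{proof}

\subsection{Eliminating a round}

Fix an $(r,P,q)$-debate, and restrict both provers to messages of at most $P$ bits. For a partial transcript $\tau$, let $w_1(\cO,\tau)$ be the least acceptance probability that $B'$ can achieve against $A$. Let $w_0(\cO,\tau)$ be the greatest that $A'$ can achieve against $B$. On a complete transcript, both equal the acceptance probability of $V$. Otherwise,
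\[
w_1(\cO,\tau)=\min_b\ \E_{a\sim A^{\cO}(\tau)}\,w_1(\cO,\tau ab),\qquad
w_0(\cO,\tau)=\max_a\ \E_{b\sim B^{\cO}(\tau)}\,w_0(\cO,\tau ab).
\]
This is where we use that honest provers have no private memory. For each fixed oracle the optimal dishonest strategies are finite tables, so completeness and soundness apply to them. The \emph{gap} of $(\rho_1,\rho_0,\tau)$ is $w_1(\rho_1,\tau)-w_0(\rho_0,\tau)$.

\begin{lemma}\label{lem:round}
Suppose that a $d$-matched pair and an incomplete transcript $\tau$ have gap $\Delta$. Then some $(d+2+2\log_{k+1}Q)$-matched pair and some transcript $\tau ab$ have gap at least $\Delta-2P^{-2}$.
\end{lemma}

\begin{proof}
To deal with the simultaneous messages, we first sample many messages of $A$. Let $s=P^5$, and for $\mathbf a=(a_1,\dots,a_s)$ put
\[
u(\cO,\mathbf a)=\min_b\frac1s\sum_{i=1}^sw_1(\cO,\tau a_ib).
\]
Suppose that the $a_i$ are independent samples of $A^{\cO}(\tau)$. For each of the fewer than $2^{P+1}$ messages $b$, the average has mean at least $w_1(\cO,\tau)$ and is subgaussian with variance proxy $1/(4s)$. The maximal inequality for subgaussian variables gives
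\[
\E_{\mathbf a}\,u(\cO,\mathbf a)\ge w_1(\cO,\tau)-\sqrt{\frac{(P+1)\ln2}{2s}}\ge w_1(\cO,\tau)-P^{-2}.
\]

An explorer can simulate an oracle query by opening the path to the queried node and using its own coins. So it can sample $\mathbf a$ while opening at most $sPH\le Q$ nodes. Apply Lemma~\ref{lem:plant} in world $1$, with $f=u$ and $g=1-w_0(\cdot,\tau)$. We obtain a list $\mathbf a$ and a matched pair with
\[
u(\rho_1',\mathbf a)-w_0(\rho_0',\tau)\ge\Delta-P^{-2}-1/Q.
\]

Now apply the lemma in world $0$, to an explorer that samples one message $b$ of $B$. Take $f(\cO,b)=1-\frac1s\sum_iw_0(\cO,\tau a_ib)$ and $g=u(\cdot,\mathbf a)$. The recursion for $w_0$ gives $\E f\ge1-w_0(\rho_0',\tau)$. We obtain a message $b$ and a matched pair with
\[
u(\rho_1'',\mathbf a)-\frac1s\sum_iw_0(\rho_0'',\tau a_ib)\ge\Delta-P^{-2}-2/Q.
\]
Since $u(\rho_1'',\mathbf a)\le\frac1s\sum_iw_1(\rho_1'',\tau a_ib)$, one of the transcripts $\tau a_ib$ has the required gap.
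\end{proof}

\subsection{The verifier}

\begin{lemma}\label{lem:end}
An $(H-2)$-matched pair and a complete transcript have gap less than $0.04$.
\end{lemma}

\begin{proof}
Complete both restrictions with the same random data outside $U$, obtaining oracles $\cO_1$ and $\cO_0$. Define $\tilde\cO_c$ like $\cO_c$, except that no edge from a parent outside $U$ counts as allowed.

With the same randomness, $V$ behaves identically on $\cO_c$ and $\tilde\cO_c$ until it queries a leaf whose path has an allowed edge from a parent outside $U$. We bound the probability of this event in the run on $\tilde\cO_c$. There the labels do not depend on the vectors outside $U$, so each of their coordinates can be drawn when its coin is first queried.

The absolute values of the coordinates drawn in this way have expected sum at most $q$. With probability at least $0.99$ the sum is at most $100q\le m/16$. For each of the at most $qH$ relevant edges, the coordinates not drawn contribute $m/16$ or more to $\ip{x_v}{y}$ with probability at most $e^{-m/512}$. So replacing $\cO_c$ by $\tilde\cO_c$ changes the acceptance probability by at most $0.01+qHe^{-m/512}\le0.011$.

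The oracles $\tilde\cO_1$ and $\tilde\cO_0$ have the same leaf labels. For a leaf in $U$, this is (M3). A leaf outside $U$ whose parent is in $U$ has an undisputed parent by (M3), so \eqref{eq:inherit} applies. Any other leaf is labelled by its mark, or by $0$ if it is unmarked.

By (M1), the probabilities of corresponding coins differ by at most $1/(2\sqrt n)$, and they lie in $[\frac14,\frac34]$. Each answer therefore contributes at most $4/(3n)$ nats to the relative entropy between the two runs of $V$. By the chain rule and Pinsker's inequality, their acceptance probabilities differ by at most $\sqrt{2q/(3n)}<0.01$. The gap is less than $2(0.011)+0.01<0.04$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:valid}, the expectation of $w_1$ on the empty transcript in world $1$ is at least $0.99\cdot\frac35$. The expectation of $w_0$ in world $0$ is at most $\frac25+0.01$. By averaging, some common value of the root's vector gives a $0$-matched pair with gap at least $0.18$.

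Suppose that $r\le(H-2)\log(k+1)/(16\log P)$. Since $k+1\le P$, we have $r\le P$ and
\[
2+2\log_{k+1}Q\le\frac{16\log P}{\log(k+1)}.
\]
Applying Lemma~\ref{lem:round} $r$ times gives an $(H-2)$-matched pair and a complete transcript with gap at least $0.18-2/P$. This contradicts Lemma~\ref{lem:end}.
\end{proof}

\section{Missing Proofs for the Protocols}\label{app:upper}

We may assume that $K\le\sqrt T$, since otherwise $V$ can run $M$ itself. Malformed messages are read as fixed default messages.

Both protocols use the challenge in Step 2 of Figure~\ref{fig:protocol}. Call a report for $z$ \emph{accurate} if it is within $2\delta$ of $p(z)$, and \emph{false} if it is more than $6\delta$ away. The verifier's estimate is within $\delta$ of $p(z)$ with probability at least $0.99$. In that event, a challenge to an accurate report fails.

The honest $B$ estimates every reported probability to within $\delta$, with total failure probability at most $0.01$. It challenges a report that differs from its estimate by more than $5\delta$, if there is one. Suppose that the estimates of $B$ and $V$ succeed. Then $B$ challenges whenever a false report exists, and every challenge by $B$ leads to rejection. So against the honest $B$,
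\begin{equation}\label{eq:challenge}
\Pr[V\text{ accepts}]\le0.02+\Pr[\text{no report is false, and $V$ accepts without a challenge}].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $W^+(h)$ and $W^-(h)$ be the greatest and least acceptance probabilities from history $h$, over all $6\delta$-perturbations. If no report for the batch at $h$ is false, then a random seed does not increase $W^+$ in expectation, and does not decrease $W^-$. Averaged over the initial coin tosses, both values are within $6K\delta\le0.01$ of the true acceptance probability.

Consider one internal node of one phase, with its $S$ outgoing seeds. Fix a history and a vector of reports. By Hoeffding's inequality, the averages of $W^+$ and $W^-$ over the $S$ resulting histories are within $1/(100D)$ of their expectations, except with probability $4\exp(-2S/(100D)^2)$. There are at most $2^{2T+1}$ histories, $(1+1/\delta)^T$ vectors of reports, and $DS^D$ nodes. For large $C'$, all these estimates hold simultaneously with probability at least $0.99$. Condition on such seeds. The leaf chosen in each phase is still uniform given everything sent before it.

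\paragraph{Completeness}
The honest $A$ works down each tree, estimating and rounding the probabilities so that all its reports are accurate with probability at least $0.99$. While no report is false, each level of the chosen path decreases the expectation of $W^-$ by at most $1/(100D)$. We lose $0.01$ for each of five things: the Lipschitz bound, the seeds, these $D$ decreases, the reports, and the verifier's estimate. So $V$ accepts with probability at least $\frac23-0.05>\frac35$.

\paragraph{Soundness}
Follow the value $W^+$ of the current history, and set it to zero from the first phase with a false report. Its expectation increases by at most $1/(100D)$ per level. So the probability that no report is false and the final history accepts is at most $\frac13+0.03$. By \eqref{eq:challenge}, $V$ accepts with probability at most $\frac13+0.05<\frac25$.

\paragraph{Efficiency}
Each phase takes two rounds. The last choice of a leaf and the challenge take one round each. There are at most $DTS^j=T^{O(j)}$ reports, and each honest prover uses $O(K^2j\log T)$ samples per report. The verifier uses $O(K^2)$ samples.
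\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cross}]
Let $\delta$ be as in Figure~\ref{fig:protocol}. In the first round the provers flip the coins of $M$, thresholds $u_1,\dots,u_T\in\{\delta,2\delta,\dots,1\}$, and offsets $\alpha_1,\dots,\alpha_T$. Each offset is uniform on an equally spaced grid of at least $1000T$ points in $[0,\delta)$.

In the second round $A$ sends a report $\hat p_t$ for each query $z_t$ of a full run, in which $z_t$ is answered $1$ when $u_t\le\hat p_t$. In the third round, for each $t$, a fresh copy of $A$ is shown only $(t,z_t,\alpha_t)$ and asked for a report. At the same time $B$ may challenge. The verifier rejects if a copy's report differs from $\hat p_t$, and otherwise follows Steps 2 and 3 of Figure~\ref{fig:protocol}.

\paragraph{Completeness}
The honest $A$ and its copies compute estimates $e_t$ of $p(z_t)$, all within $\delta/(1000T)$ with probability at least $0.99$. They report $\delta\lfloor(e_t+\alpha_t)/\delta\rfloor$, which is then accurate. The query $z_t$ is independent of $\alpha_t$. So two such estimates can round differently with probability at most $3/(1000T)$. Unless an estimate fails, the run agrees with a run under a $2\delta$-perturbation. Hence $V$ accepts with probability at least $\frac23-0.04$.

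\paragraph{Soundness}
Fix the offsets and any randomness shared by the copies. Draw in advance the reply that copy $t$ would give to each query $z$. This table is independent of the thresholds and of the coins of $M$. Replacing its false entries by the true probabilities gives a $6\delta$-perturbation. If $A$ agrees with its copies and sends no false report, then its run is the run under that perturbation, which accepts with probability at most $\frac13+0.01$. By \eqref{eq:challenge}, $V$ accepts with probability less than $\frac25$.

\paragraph{Efficiency}
Each of the $O(T)$ estimates by the provers uses $O(K^2T^2\log(2T))$ samples. The verifier uses $O(K^2)$.
\end{proof}

\end{document}
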